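# Non-Linear Reinforcement Learning in Large Action Spaces without Completeness: A Necessary and Sufficient Structural Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many actions, low-rank MDPs can be learned using any value class that contains $Q_\star$. With large action spaces, existing guarantees for non-linear value classes require Bellman completeness and an essentially linear dependence on the action. We study which dependence on the action is learnable from realizability alone. We introduce the *peak dimension* of a value class, which counts the upward spikes that can remain after a low-rank matrix is subtracted. In low-rank MDPs with unknown features and arbitrary actions, our algorithm has sample complexity nearly linear in this dimension and in $1/\epsilon^2$. For every structure that extends linear embeddability, a lower bound shows that polynomial peak dimension is also necessary. The condition covers ratios, minima and smallest eigenvalues of linear embeddings, including slate recommendation with an unknown logit choice model. We also classify all piecewise linear value heads: a head is polynomially learnable if and only if it is concave. Finally, low Bellman rank with linearly embeddable Bellman errors does not suffice without completeness, which answers a question of Agarwal and Zhang.

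## 1 Introduction

Reinforcement Learning (RL) with rich observations is well understood when there are few actions. If the dynamics have low rank, OLIVE (Jiang et al., 2017) learns from any class that contains the optimal value function $Q_\star$, at a cost proportional to the number of actions. This cost is prohibitive for rankings, assortments and continuous controls.

Agarwal and Zhang (2022a) removed it under two assumptions. The class must be closed under Bellman backups, which is called completeness. Also, at each state the Bellman errors must be linear in a low-dimensional embedding of the action. They asked whether completeness can be dropped, and which structures other than linear embeddings permit efficient learning. We take the two questions together:

> *Which dependence on the action makes RL sample-efficient, when all we know is that the class contains $Q_\star$?*

One might expect every structure that is learnable in bandits to qualify. This is false. A candidate $f$ can only be compared with its own Bellman backup, and across candidates these backups form an unknown matrix of low rank. Differences between candidates that such a matrix can explain are therefore hard to detect. What matters is the part of the class that remains after a low-rank matrix is subtracted.

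| Dependence on the action | This paper, realizability only | Earlier guarantees |
|---|---|---|
| Linear in $k$ features | Peak dimension $O(k+d)$ | Under completeness (Agarwal and Zhang, 2022a) |
| $L$ of $K$ items, unknown logit choice model | Peak dimension $O(KL^2d)$ | Known choice model and completeness (ibid.) |
| Concave piecewise linear head | Polynomial | Monotone links under completeness (Wang et al., 2021; Jin et al., 2021) |
| Any other piecewise linear head | Exponential lower bound | As in the previous row |
| Any structure plus linear terms | Polynomial if and only if the peak dimension is | None that we know of |

*Table 1: Results for MDPs whose dynamics have rank $d$.*

**Our Contributions.**

1. We define the peak dimension $\kappa$ and give an algorithm that uses $\tilde O(\kappa d^5H^5\ln^3|\mathcal F|/\epsilon^2)$ episodes in every MDP of rank $d$ with $Q_\star\in\mathcal F$ (Theorem 1). Rewards and transition features may depend on the action in any way.
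2. We prove an $\Omega(\kappa/\epsilon^2)$ lower bound for every structure to which linear terms may be added (Theorem 2). The peak dimension thus characterizes the learnable extensions of linear embeddability.
3. We show that completeness cannot be dropped from the model of Agarwal and Zhang, even at Bellman rank one (Theorem 3). This is why we assume low-rank dynamics.
4. We show that a fixed ReLU network applied to a linear embedding is learnable exactly when it computes a concave function (Theorem 4). In particular the link $\min(t,0.99t)$ is learnable, while $\max(t,0.99t)$ is exponentially hard, even with few states, known transitions and a simulator.

Our results are statistical, and we have not optimized the powers of $d$ and $H$. Appendix A discusses related work and the sources of our techniques.

## 2 Setting

We consider an episodic MDP with disjoint layers of states $\mathcal X^1,\dots,\mathcal X^H$ and an arbitrary action set $\mathcal A$. The first state has an unknown distribution. At step $h$ the agent sees $x^h$, plays $a^h$, receives $r^h\ge0$ and moves to $x^{h+1}\sim P(\cdot\mid x^h,a^h)$. The total reward is at most $1$. We write $V(\pi)$ for the value of a policy and $V_\star$ for the optimal value. A policy is $\epsilon$-optimal if $V(\pi)\ge V_\star-\epsilon$.

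The learner has a class $\mathcal F$ of $N$ functions $f:\mathcal X\times\mathcal A\to[0,1]$, each with a measurable greedy policy $\pi_f$. Put $f(x)=f(x,\pi_f(x))$, $f(x^{H+1})=0$ and $v_f=\mathbb E f(x^1)$. The backup, the Bellman error and the temporal difference are
$$\mathcal Tf(x,a)=\mathbb E[r+f(x')\mid x,a],\qquad \mathcal E_f=f-\mathcal Tf,\qquad \hat\Delta_f^h=f(x^h,a^h)-r^h-f(x^{h+1}).$$

**Assumption 1 (Realizability).** $Q_\star\in\mathcal F$.

**Assumption 2 (Low-rank dynamics).** For each $h<H$, the measures $P(\cdot\mid x,a)$ with $x\in\mathcal X^h$ and $a\in\mathcal A$ span a space of dimension at most $d$.

This is the low-rank MDP of Agarwal et al. (2020), which includes Block MDPs. The learner knows $d$, but has neither the factorization nor a class of candidates for it.

Consider a family of classes, each with a size parameter $k$. We call the family *polynomially learnable* if, under Assumptions 1 and 2, an $\epsilon$-optimal policy can be found with probability $2/3$ from $\mathrm{poly}(k,d,H,1/\epsilon,\ln N)$ episodes.

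## 3 Structural Conditions

**Definition 1 (Peak dimension).** Let $\mathcal G$ be a nonempty class of real functions on a set $\mathcal Z$. An *$(r,\epsilon)$-peak system* of size $n$ consists of $g_1,\dots,g_n\in\mathcal G$ and $z_1,\dots,z_n\in\mathcal Z$, with repetitions allowed, and an $n\times n$ matrix $Y$ of rank at most $r$, such that $D_{ij}=g_i(z_j)-Y_{ij}$ satisfies
$$D_{ii}\ge\epsilon\qquad\text{and}\qquad\sum_{j\ne i}D_{ij}^2\le D_{ii}^2\qquad\text{for all }i.$$
The supremum of such $n$ is $\mathrm{pk}(\mathcal G;r,\epsilon)$. For a value class we set
$$\mathrm{pk}(\mathcal F;r,\epsilon)=\sup_x\ \mathrm{pk}\big(\{f(x,\cdot):f\in\mathcal F\};r,\epsilon\big).$$

Restricting a peak system to a subset of its indices gives a peak system. Also $\mathrm{pk}\ge r$, since for $n=r$ we can arrange $D=\epsilon I$.

The definition does not involve the MDP, and it looks at one state at a time. The dependence on the state is unrestricted and may be given by any neural network. The next result, proved in Appendix B, bounds the dimension for a wide range of classes.

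**Proposition 1 (Smallest roots).** Let $U$ be a $k$-dimensional linear space of functions on $\mathcal Z$.

(a) $\mathrm{pk}(U;r,\epsilon)\le2(k+r)$.

(b) Suppose that each $g\in\mathcal G$ has coefficients $u_0,\dots,u_s\in U$ with $u_s>0$ and $\sup u_s\le\Lambda\inf u_s$, such that for every $z$ the polynomial $\sum_{l=0}^su_l(z)y^l$ has $g(z)$ as a root, and all its roots are real and lie in $[g(z),g(z)+\Delta]$. Then
$$\mathrm{pk}(\mathcal G;r,\epsilon)\le k\binom{r+s}{s}\Big(1+\Lambda^2(1+\Delta/\epsilon)^{2s-2}\Big).$$

The case $s=1$ covers ratios of linear embeddings. With $U$ a space of low-degree polynomials in the features, $s=2$ covers the minimum of two linear critics and mean-minus-deviation values $u-\sqrt{u'}$. General $s$ covers the smallest eigenvalue of an $s\times s$ symmetric matrix with bounded, linearly embedded entries.

**Comparison with the eluder dimension.** Neither dimension is polynomially bounded by the other. The functions $\min(0,u)$, with $u$ affine, have exponential eluder dimension (Dong et al., 2021) and polynomial peak dimension. A leaky ReLU of a linear function has small eluder dimension (Russo and Van Roy, 2013), and Theorems 1 and 4 together show that its peak dimension is not polynomial.

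**Example 1 (Slates with an unknown choice model).** An action is a set $\mathfrak a$ of $L$ out of $K$ items. In the SlateQ model with logit choice (Ie et al., 2019),
$$f(x,\mathfrak a)=\frac{g_f(x,0)+\sum_{j\in\mathfrak a}\nu_f(x,j)\,g_f(x,j)}{1+\sum_{j\in\mathfrak a}\nu_f(x,j)},$$
where $\nu_f\in[0,1]$ is the attractiveness of an item and $g_f\in[0,1]$ is its long-term value. Agarwal and Zhang treat the choice model as given, which makes $f$ linearly embeddable.

If $\nu$ must be learned, an exact linear embedding needs dimension $\binom KL$. Indeed, the functions $\nu\mapsto1/(1+\sum_{j\in\mathfrak a}\nu_j)$ have distinct pole sets and so are linearly independent. Proposition 1 with $s=1$, $k=K+1$ and $\Lambda=L+1$ nevertheless gives $\mathrm{pk}(\mathcal F;r,\epsilon)=O(KL^2r)$ for every $\epsilon$.

## 4 The Two Sample Elimination algorithm

Given $\epsilon,\delta\in(0,1/2)$ and a bound $\kappa$ on the peak dimension, set
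$$B=d+2,\quad \epsilon_0=\frac{\epsilon}{400dH^2},\quad \epsilon_1=\frac{\epsilon}{8(d+1)H},\quad \alpha=\frac{\epsilon_0}{26B\sqrt{\kappa\ln(eB/\epsilon_0)}},\quad \iota=C\ln\frac{N\kappa dH}{\epsilon\delta},$$
where $C$ is a large universal constant. The sample sizes are $n=\lceil8(d+1)H\iota\rceil$, $m'=\lceil18\iota/\epsilon_1^2\rceil$ and $m=\lceil B\iota/\alpha^2\rceil$. The test functions are short combinations of candidates:
$$\mathcal W=\Big\{\frac1B\sum_{l=1}^Bc_lf_l\ :\ f_l\in\mathcal F,\ c_l\in[-1,1]\cap\tfrac1m\mathbb Z\Big\}.$$

**Algorithm 1: Two Sample Elimination (TSE)**

1. Estimate every $v_f$ by its mean $\hat v_f$ over $m'$ initial states. Make all of $\mathcal F$ active, and set $\Pi=\emptyset$.
2. While some function is active, run the following phase.
   - **Select.** Let $\mathcal F^+$ be the half of the active functions, rounded up, with the largest $\hat v_f$. Let $p$ be uniform on $\mathcal F^+$.
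   - **Average test.** Draw $g_1,\dots,g_n\sim p$ and run each $\pi_{g_j}$ for $m'$ episodes. A function $f$ passes if, for all $j$ and $h$, the mean of $\hat\Delta_f^h$ in batch $j$ lies in $[-\epsilon_1,\epsilon_1]$.
   - **Orthogonality test.** For each $h$, run $m$ episodes. In each one, draw fresh independent $g,g'\sim p$, follow $\pi_g$ until $x^h$, and play $\pi_{g'}(x^h)$. Let $\hat{\mathbb E}_h$ be the empirical mean at step $h$. A function $f$ passes if
   $$\big|\hat{\mathbb E}_h[w\,\hat\Delta^h_f]\big|\le3\alpha\big(\hat{\mathbb E}_hw^2\big)^{1/2}+11\alpha^2\quad\text{for all }w\in\mathcal W\text{ and all }h.$$
   - **Update.** Let $S$ be the members of $\mathcal F^+$ that pass both tests. If $|S|<|\mathcal F^+|/2$, deactivate $\mathcal F^+\setminus S$. Otherwise, add to $\Pi$ the greedy policies of $\lceil2\iota\rceil$ uniform draws from $S$, and deactivate every $f$ with $\hat v_f\le\min_{g\in\mathcal F^+}\hat v_g$.
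3. Run each policy in $\Pi$ for $m'$ episodes, and return the one with the largest mean reward.

**Cancelling the backups.** Without completeness we cannot fit $\mathcal Tf$ by regression. However, the backups of any $d+2$ candidates are linearly dependent. The same combination of the candidates themselves then equals a combination of their Bellman errors. Up to rounding it is also a test function, so the orthogonality test forces it to be small. The algorithm need not identify the dependence, because $\mathcal W$ contains all possible ones.

**Two samples.** We explore with the roll-in and roll-out scheme of Agarwal and Zhang (2022a). It reveals how a candidate behaves at the actions of other candidates. The peak dimension transfers this information to the candidate's own action.

## 5 Main Results

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that $\kappa\ge\mathrm{pk}(\mathcal F;d+1,\epsilon_0)$. With probability at least $1-\delta$, TSE returns an $\epsilon$-optimal policy. The number of episodes is
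$$O\Big(\frac{\kappa\,d^5H^5}{\epsilon^2}\ln^3\frac{N\kappa dH}{\epsilon\delta}\Big).$$
In place of Assumption 1, it suffices that $\|f^\circ-Q_\star\|_\infty\le\alpha^2$ for some $f^\circ\in\mathcal F$.

By the last sentence, an infinite class can be replaced by a subset that covers it to accuracy $\alpha^2$.

**Corollary 1 (Slates).** In Example 1, TSE uses $\tilde O(KL^2d^6H^5\ln^3N/\epsilon^2)$ episodes.

For the converse, we formalize what it means to extend linear embeddability by a structure $\mathcal G$. Call $\mathcal F$ *$(\mathcal G,k)$-embeddable* if there are maps $z(x,a)\in\mathcal Z$ and $\phi(x,a)\in\mathbb R^k$ such that
$$f(x,a)=\lambda\,g(z(x,a))+\langle w,\phi(x,a)\rangle,$$
where $g\in\mathcal G$, $\lambda\in[0,1]$ and $w\in\mathbb R^k$ may depend on $f$ and $x$. In a network, the second term is a skip connection.

**Theorem 2.** Let $\mathcal G$ be any nonempty class.

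(a) Every $(\mathcal G,k)$-embeddable $\mathcal F$ has $\mathrm{pk}(\mathcal F;r,\epsilon)\le3\,\mathrm{pk}(\mathcal G;r+k,\epsilon)$.

(b) Let $\epsilon\le1/4$ and $96\le n\le\mathrm{pk}(\mathcal G;k,\epsilon)$. There is a $(\mathcal G,k+1)$-embeddable class with $H=1$ and $N\le n$ for which, under Assumption 1, finding an $\epsilon/2$-optimal policy with probability $2/3$ requires $n/(108\epsilon^2)$ episodes.

**Corollary 2 (Characterization).** Let $\mathcal G_1,\mathcal G_2,\dots$ be any structures. The family of $(\mathcal G_j,k)$-embeddable classes, with size parameter $j+k$, is polynomially learnable if and only if $\mathrm{pk}(\mathcal G_j;r,\epsilon)\le\mathrm{poly}(j,r,1/\epsilon)$.

Both results are proved in Appendix E. Next we show that Assumption 2 cannot be weakened to low Bellman rank, even for linear embeddings.

**Theorem 3.** For all sufficiently large $H$, there are a class $\mathcal F$ with $\ln N=O(H^2)$ and a family of MDPs with a fixed initial state, each of which has the following properties.

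1. $Q_\star\in\mathcal F$.
2. The average error $\mathbb E_{x^h\sim\pi_{f'}}\mathcal E_f(x^h,\pi_f(x^h))$ does not depend on $f'\in\mathcal F$, so the Bellman rank is one.
3. $\mathcal E_f(x,a)=\langle w(f,x),\phi(x,a)\rangle$ for vectors of dimension $O(H)$ and norm at most $2$.
4. At each state, the functions $f(x,\cdot)$ are linear in $O(H)$ known features.

Every algorithm that uses at most $2^H$ episodes fails, with probability at least $1/2$ on some MDP of the family, to return a $1/40$-optimal policy.

Properties 1–3 give all the assumptions of Agarwal and Zhang (2022a) except completeness. The proof is in Appendix F.

## 6 A Dichotomy for Piecewise Linear Heads

The lower bound of Theorem 2 uses the linear term in the class. In an MDP the Bellman equation can supply that term by itself. This lets us classify piecewise linear architectures without assuming a skip connection.

Fix a continuous function $\Gamma:[-1,1]^{k_0}\to\mathbb R$ with finitely many affine pieces, such as a ReLU network. A *$\Gamma$-class of dimension $k$* consists of functions
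$$f(x,a)=b(f,x)+\Gamma\big(W(f,x)\,\phi(x,a)\big),$$
with known features $\phi(x,a)\in\mathbb R^k$, arbitrary offsets $b(f,x)$, and arbitrary matrices $W(f,x)$ that keep the argument in the cube.

**Theorem 4.** The family of $\Gamma$-classes is polynomially learnable if and only if $\Gamma$ is concave.

If $\Gamma$ is not concave, there is $c>0$ such that the following holds for all $k,H\ge1/c$. For some $\Gamma$-class of dimension $k+2$ with $\ln N\le k$, finding a $c$-optimal policy with probability $2/3$ under Assumption 1 requires $e^{c\min(k,H)}$ samples. This is so even with at most $k^2+1$ states per layer, known transitions, and the ability to sample any state-action pair.

*Proof for concave $\Gamma$.* Here $\Gamma$ is the minimum of $s$ affine functions, whose values on the cube differ by at most a constant $\Delta$. Hence $f(x,\cdot)=\min_{l\le s}u_l$, with each $u_l$ affine in $\phi(x,\cdot)$. The coefficients of $\prod_l(y-u_l)$ are polynomials of degree at most $s$ in $\phi$. Proposition 1 gives
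$$\mathrm{pk}(\mathcal F;r,\epsilon)\le2\binom{k+s}s\binom{r+s}s(1+\Delta/\epsilon)^{2s-2},$$
and Theorem 1 applies. ∎

The lower bound is proved in Appendix F. Near a convex kink, one hidden action lies on one linear piece and all other actions reveal nothing about it, because the values at the next step account exactly for the other piece. The hidden action creates a larger gap in value than was present at the next step. Repeating this turns an exponentially small final reward difference into a constant gap at the start.

When $\Gamma$ is a leaky ReLU, the hard class is, up to known constants, an ordinary generalized linear model with a single parameter vector. Such a class is learnable in bandits (Russo and Van Roy, 2013) and in every MDP for which it is complete (Jin et al., 2021).

## 7 Proof of Theorem 1

We start from the telescoping identity of Jiang et al. (2017):
$$v_f-V(\pi_f)=\sum_{h=1}^H\mathbb E_{\pi_f}\,\mathcal E_f(x^h,a^h).\tag{1}$$
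On the right, $f$ determines the state, the action and the error. The next two results, proved in Appendix C, separate these roles.

**Proposition 2 (State decoupling).** Under Assumption 2, the following hold for each $h$.

(a) The restrictions of the functions $\mathcal Tf$ to $\mathcal X^h\times\mathcal A$ span a space of dimension at most $d+1$.

(b) For each distribution $p$ on $\mathcal F$ there is $\sigma_h\ge0$ with $\mathbb E_p\sigma_h\le d$ such that, for all $f$ in the support of $p$ and all bounded $b\ge0$,
$$\mathbb E_{\pi_f}b(x^h)\le\sigma_h(f)\ \mathbb E_{g\sim p}\mathbb E_{\pi_g}b(x^h).$$

**Proposition 3 (Action decoupling).** Fix a state $x$ and a distribution $q$ on $\mathcal F$. Let $R_f=f(x,\cdot)-\ell_f$, where the $\ell_f$ lie in a space of dimension at most $r$, and suppose that $|R_f|\le B$. If $\epsilon_0\le B$ and $\kappa\ge\mathrm{pk}(\mathcal F;r,\epsilon_0)$, then
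$$\mathbb E_{f\sim q}\big[R_f(\pi_f(x))\big]_+\le2\epsilon_0+\sqrt{4\kappa\ln(eB/\epsilon_0)\ \mathbb E_{f,f'\sim q}R_f(\pi_{f'}(x))^2}.$$

Within a phase, let $\nu_h$ be the law of $x^h$ in the orthogonality test, and let $\|\cdot\|_h$ be the $L_2$ norm under the law of $(x^h,a^h)$ in that test. The following is proved in Appendix D.

**Proposition 4 (The tests).** With probability at least $1-\delta/2$, the following hold in every phase and for every $h$.

(a) The function $f^\circ$ passes both tests.

(b) If $f$ passes the average test, then $\{g:|\mathbb E_{\pi_g}\mathcal E_f(x^h,a^h)|>2\epsilon_1\}$ has $p$-mass at most $1/(8(d+1)H)$.

(c) Suppose that $f_1,\dots,f_B$ pass the orthogonality test, $c\in[-1,1]^B$, and $\sum_lc_l\mathcal Tf_l=0$ on $\mathcal X^h\times\mathcal A$. Then $\|\sum_lc_lf_l\|_h\le9B\alpha$.

We work on this event. Consider a phase with $|S|\ge|\mathcal F^+|/2$, and let $q$ be uniform on $S$, so that $q\le2p$. We claim that
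$$q\{f:\ V(\pi_f)\ge v_f-\epsilon/2\}\ge1/2.\tag{2}$$

**Splitting the Bellman error.** For each $h$, choose $f^h_1,f^h_2,\ldots\in S$ whose backups at step $h$ form a basis, of maximal absolute determinant, for the span of the backups of $S$. There are at most $d+1$ of them. By Cramer's rule, each $f\in S$ has $\mathcal Tf=\sum_lc^h_l(f)\,\mathcal Tf^h_l$ at step $h$, with $|c^h_l(f)|\le1$. Put $R^h_f=f-\sum_lc^h_l(f)f^h_l$. Then at step $h$,
$$\mathcal E_f=R^h_f+\sum_lc^h_l(f)\,\mathcal E_{f^h_l}.\tag{3}$$
We have $|R^h_f|\le B$, and Proposition 4(c) gives $\|R^h_f\|_h\le9B\alpha$.

**The first term.** Let $\beta_h(f)=\mathbb E_{x\sim\nu_h}[R^h_f(x,\pi_f(x))]_+$. Apply Proposition 3 at each state with $r=d+1$, and then use Jensen's inequality and $q\le2p$:
$$\mathbb E_q\beta_h\le2\epsilon_0+\sqrt{4\kappa\ln(eB/\epsilon_0)\cdot2\cdot81B^2\alpha^2}\le3\epsilon_0.$$
Since $\mathbb E_q\sigma_h\le2d$, Cauchy–Schwarz gives $\mathbb E_q\sum_h\sqrt{\sigma_h\beta_h}\le H\sqrt{6d\epsilon_0}$. By Proposition 2(b) and Markov's inequality, with $q$-probability at least $3/4$,
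$$\sum_h\mathbb E_{\pi_f}R^h_f(x^h,a^h)\le\sum_h\sigma_h(f)\beta_h(f)\le\big(4H\sqrt{6d\epsilon_0}\big)^2\le\epsilon/4.$$

**The second term.** Apply Proposition 4(b) to the at most $(d+1)H$ pairs $(f^h_l,h)$. The exceptional sets have total $p$-mass at most $1/8$, and hence $q$-mass at most $1/4$. For $f$ outside them, the second term of (3) contributes at most $2(d+1)H\epsilon_1=\epsilon/4$ to (1). This proves (2).

**Conclusion.** Each phase deactivates at least a quarter of the active functions, so there are at most $1+4\ln N$ phases. By (2) and Hoeffding's inequality, except with a further probability $\delta/2$:

- every phase that enlarges $\Pi$ adds some $\pi_f$ with $V(\pi_f)\ge v_f-\epsilon/2$;
- all estimates in steps 1 and 3 are accurate to $\epsilon_1/2$.

The function $f^\circ$ never fails a test, so it is deactivated in a phase that enlarges $\Pi$. In that phase $\hat v_f\ge\hat v_{f^\circ}$ for all $f\in S$. The returned policy therefore has value at least
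$$v_{f^\circ}-\epsilon/2-2\epsilon_1\ge V_\star-\alpha^2-\epsilon/2-2\epsilon_1\ge V_\star-\epsilon.$$
The number of episodes is $O\big((1+\ln N)(nm'+Hm)\big)$. Since $nm'=O(d^3H^3\iota^2/\epsilon^2)$ and $Hm=O(\kappa d^5H^5\iota^2/\epsilon^2)$, the stated bound follows. ∎

## 8 Conclusion and Discussion

Without completeness, the relevant complexity of an action structure is what remains after a low-rank matrix is subtracted. A polynomial peak dimension is always sufficient in low-rank MDPs. It is necessary for structures that admit linear terms, and for piecewise linear heads. We do not claim that it is necessary for every individual class.

We do not know whether transcendental links, such as the logistic function, have polynomial peak dimension. It also remains open to find the right powers of $d$, $H$ and $\ln N$, and to make the algorithm oracle-efficient.

## Appendix A. Related Work

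**Low-rank MDPs and large action spaces.** The closest work is Agarwal and Zhang (2022a). Under completeness they obtain an $\epsilon^{-4}$ rate for unknown linear embeddings and an $\epsilon^{-2}$ rate for known ones. Their dynamics, with context-dependent Bellman rank, are more general than ours, and Theorem 3 shows that this generality is unavailable from realizability alone. Model-based methods handle large action spaces through linear embeddings (Agarwal and Zhang, 2022b) or smoothness (Bennett et al., 2024). The near-optimal rates of Huang and Cheng (2026) use a model class and are linear in the number of actions.

**General frameworks.** Bilinear classes (Du et al., 2021) allow infinitely many actions without completeness when $Q_\star$ and the optimal state values are both linear, or when state-action occupancies have low rank. Neither property follows from our assumptions. Decision-estimation coefficients (Foster et al., 2021a; Liu et al., 2025) give general variational bounds, which must then be evaluated for a given structure.

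**Techniques.** The peak dimension combines the star number (Hanneke and Yang, 2015; Foster et al., 2021b) with the idea of matrix rigidity (Valiant, 1977). Testing temporal differences against weight functions follows Xie and Jiang (2020) and Zanette and Wainwright (2022). Decoupling follows Zhang (2021). We also use barycentric spanners (Awerbuch and Kleinberg, 2008), the total sensitivity bound (Langberg and Schulman, 2010) and the trace bound on rank (see Alon, 2009).

Our exponential lower bounds borrow nearly orthogonal vectors from Du et al. (2020), and a hidden action with geometrically shrinking values from Weisz et al. (2021). The latter construction uses exponentially many states, whereas Theorem 4 uses polynomially many.

## Appendix B. Proof of Proposition 1

Suppose that an $n\times n$ matrix $Z$ has nonzero diagonal and $\sum_{j\ne i}Z_{ij}^2\le K Z_{ii}^2$ for all $i$. Divide each row by its diagonal entry. The result has trace $n$ and squared Frobenius norm at most $(1+K)n$. The trace is at most $\sqrt{\mathrm{rank}}$ times the Frobenius norm, so
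$$n\le(1+K)\,\mathrm{rank}\,Z.\tag{4}$$

For (a), the matrix $D$ of a peak system has rank at most $k+r$, and (4) applies with $K=1$.

For (b), let $u_{i,0},\dots,u_{i,s}$ be the coefficients for $g_i$, and define
$$Z_{ij}=\sum_{l=0}^su_{i,l}(z_j)\,Y_{ij}^l.$$
Each row of $Z$ is a combination of entrywise products of a basis function of $U$ with a monomial of degree at most $s$ in a basis of the row space of $Y$. Hence $\mathrm{rank}\,Z\le k\binom{r+s}s$.

Now factor the polynomial. Every root at $z_i$ is at least $g_i(z_i)=Y_{ii}+D_{ii}$, so $|Z_{ii}|\ge u_{i,s}(z_i)D_{ii}^s$. For $j\ne i$ we have $|D_{ij}|\le D_{ii}$, so
$$|Z_{ij}|\le u_{i,s}(z_j)\,|D_{ij}|\,(\Delta+D_{ii})^{s-1}.$$
Since $D_{ii}\ge\epsilon$, inequality (4) applies with $K=\Lambda^2(1+\Delta/\epsilon)^{2s-2}$. ∎

## Appendix C. Proofs of decoupling results

**Proof of Proposition 2.** Write $P(\cdot\mid x,a)=\sum_{l\le d}\psi_l(x,a)\mu_l$ at step $h$. Then $\mathcal Tf$ lies in the span of the mean reward and $\psi_1,\dots,\psi_d$. This proves (a).

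For (b), the laws of $x^h$ under all policies lie in a space of dimension at most $d$. Hence, as $b$ ranges over bounded functions, the maps $y_b:f\mapsto\mathbb E_{\pi_f}b(x^h)$ form a subspace of $L_1(p)$ of dimension at most $d$. By Auerbach's lemma, it has a basis $e_1,e_2,\dots$ of unit vectors whose coordinate functionals have norm one. Thus $|y_b(f)|\le\|y_b\|_{L_1(p)}\sum_l|e_l(f)|$. Take $\sigma_h=\sum_l|e_l|$, and note that $\|y_b\|_{L_1(p)}=\mathbb E_py_b$ when $b\ge0$. ∎

**Proof of Proposition 3.** Put $b_f=R_f(\pi_f(x))$ and $s_f=\mathbb E_{f'\sim q}R_f(\pi_{f'}(x))^2$. On the support of $q$, let $\rho_f=b_f^2/s_f$ if $b_f\ge\epsilon_0$, in which case $s_f>0$. Let $\rho_f=0$ otherwise.

Fix $t>0$ and let $n=\lfloor t/2\rfloor+1$. Draw $f_1,\dots,f_n\sim q$ independently and set $D_{ij}=R_{f_i}(\pi_{f_j}(x))$. Call $i$ a peak if $D_{ii}\ge\epsilon_0$ and $\sum_{j\ne i}D_{ij}^2\le D_{ii}^2$. The peaks form an $(r,\epsilon_0)$-peak system, so there are at most $\kappa$ of them.

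Given $f_i$ with $\rho_{f_i}\ge t$, the expectation of $\sum_{j\ne i}D_{ij}^2$ is $(n-1)s_{f_i}\le b_{f_i}^2/2$. By Markov's inequality, $i$ is then a peak with probability at least $1/2$. Counting peaks in expectation gives
$$q(\rho\ge t)\le2\kappa/n\le4\kappa/t.$$
Let $t_*=4\kappa B/\epsilon_0$. Integrating the tail bound gives $\mathbb E\min(\rho,t_*)\le4\kappa\ln(eB/\epsilon_0)$. Pointwise,
$$[b_f]_+\le\epsilon_0+B\,\mathbf 1\{\rho_f\ge t_*\}+\sqrt{\min(\rho_f,t_*)\,s_f}.$$
The middle term has expectation at most $\epsilon_0$. Cauchy–Schwarz on the last term completes the proof. ∎

## Appendix D. Proof of Proposition 4

Condition on the past, so that $p$ is fixed. Write $\mathbb E_h$ for the population version of $\hat{\mathbb E}_h$. We require three kinds of events.

1. Every batch mean of every $\hat\Delta^h_f\in[-2,1]$ is within $\epsilon_1/2$ of its expectation. By Hoeffding's inequality, each fails with probability at most $2e^{-\iota}$.
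2. For every $f$ and $h$, if the set in (b) has mass above $1/(8(d+1)H)$, then it contains some $g_j$. Each fails with probability at most $e^{-\iota}$.
3. For all $f$, $h$ and $w\in\mathcal W$,
$$\big|\hat{\mathbb E}_h[w\hat\Delta^h_f]-\mathbb E_h[w\mathcal E_f]\big|\le3\alpha\|w\|_h+3\alpha^2,\qquad\big|\hat{\mathbb E}_hw^2-\|w\|_h^2\big|\le\sqrt2\,\alpha\|w\|_h+\tfrac23\alpha^2.$$
Since $|w|\le1$ and $B\iota/m\le\alpha^2$, Bernstein's inequality shows that each fails with probability at most $2e^{-B\iota}$.

We have $|\mathcal W|\le(N(2m+1))^B$. The total failure probability over all phases is therefore at most $e^{-\iota}$ times a fixed polynomial in $N,\kappa,d,H,1/\epsilon,\iota$. This is at most $\delta/2$ for large $C$.

The last inequality in event 3 implies
$$\|w\|_h-2\alpha\le(\hat{\mathbb E}_hw^2)^{1/2}\le\|w\|_h+\alpha.\tag{5}$$

For (a), note that $|\mathcal E_{f^\circ}|\le2\alpha^2\le\epsilon_1/2$ everywhere. Event 1 shows that $f^\circ$ passes the average test. Event 3 and (5) show that it passes the orthogonality test.

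For (b), a function that passes has $|\mathbb E_{\pi_{g_j}}\mathcal E_f(x^h,a^h)|\le2\epsilon_1$ for all $j$, by event 1. Now use event 2.

For (c), event 3 and (5) show that a function $f$ that passes satisfies $|\mathbb E_h[w\mathcal E_f]|\le6\alpha\|w\|_h+17\alpha^2$ for all $w\in\mathcal W$. The function $w=\frac1B\sum_lc_lf_l$ is uniformly within $1/m\le\alpha^2$ of a member of $\mathcal W$, so it obeys the same bound with $25$ in place of $17$. The backups cancel, so $w=\frac1B\sum_lc_l\mathcal E_{f_l}$ at step $h$. Therefore
$$\|w\|_h^2=\frac1B\sum_lc_l\,\mathbb E_h[w\mathcal E_{f_l}]\le6\alpha\|w\|_h+25\alpha^2,$$
which gives $\|w\|_h\le9\alpha$. ∎

## Appendix E. Proofs of Theorem 2 and Corollary 2

Here and in Appendix F we use the bound
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+t)\big)\le3t^2\qquad\text{for }|t|\le1/4.\tag{6}$$

**Part (a).** Take a peak system at a state $x$, and absorb the linear terms into $Y$, whose rank becomes at most $r+k$. The indices with $\lambda_i>0$ form an $(r+k,\epsilon)$-peak system for $\mathcal G$ once row $i$ is divided by $\lambda_i\le1$. On the remaining indices $D$ has rank at most $r+k$. By (4), there are at most $2(r+k)\le2\,\mathrm{pk}(\mathcal G;r+k,\epsilon)$ of them.

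**Part (b).** Take a $(k,\epsilon)$-peak system of size $n$, and put $E_{ij}=\epsilon D_{ij}/D_{ii}$. Then $E_{ii}=\epsilon$, $|E_{ij}|\le\epsilon$ and $\sum_{i,j}E_{ij}^2\le2n\epsilon^2$. So the set $I$ of indices $j$ with $\sum_iE_{ij}^2\le4\epsilon^2$ has size at least $n/2$.

Use $I$ as the action set, and let $f_i(j)=\frac12+E_{ij}$ for $i\in I$. This class is $(\mathcal G,k+1)$-embeddable, with $\lambda_i=\epsilon/D_{ii}$. Instance $i$ has Bernoulli rewards with means $f_i$. The reference instance has all means equal to $1/2$.

If $\pi$ is $\epsilon/2$-optimal in instance $i$, then $\sum_j\pi(j)E_{ij}^2\ge\epsilon^2/4$ by Jensen's inequality. For a given $\pi$, this holds for at most $16$ values of $i$. By (6) and the chain rule, after $T$ episodes the KL divergence of the reference transcript from that of instance $i$, averaged over $i$, is at most $12T\epsilon^2/|I|$. By Pinsker's inequality, the average success probability is at most
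$$16/|I|+\sqrt{6T\epsilon^2/|I|}.$$
Since $|I|\ge48$, success with probability $2/3$ requires $T\ge|I|/(54\epsilon^2)\ge n/(108\epsilon^2)$. ∎

**Corollary 2.** Sufficiency follows from (a) and Theorem 1. Conversely, suppose the family is polynomially learnable. By (b), for $\epsilon\le1/4$, every $n$ with $96\le n\le\mathrm{pk}(\mathcal G_j;r,\epsilon)$ satisfies $n\le\mathrm{poly}(j,r,1/\epsilon,\ln n)$. This forces $n\le\mathrm{poly}(j,r,1/\epsilon)$. Larger $\epsilon$ follow by monotonicity. ∎

## Appendix F. Proofs of the exponential lower bounds

### F.1 Hiding an action

**Lemma 1.** Let $M_0,\dots,M_n$ be MDPs with the same states, actions and initial distribution, where $[n]\subseteq\mathcal A$. Suppose that:

- before step $H$, the MDPs $M_i$ and $M_0$ agree at every action other than $i$;
- at step $H$, rewards lie in $\{0,1/2\}$, with mean $1/4$ in $M_0$ and within $\zeta\le1/8$ of $1/4$ in $M_i$.

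Let an algorithm sample $T$ state-action pairs adaptively and then name at most two actions. Averaged over $i\in[n]$, the probability that it names $i$ in $M_i$ is at most $(T+2)/n+\zeta\sqrt{6T}$.

*Proof.* Let $A_i$ be the event that the algorithm plays or names $i$. Let $M_i'$ be $M_0$ with the final rewards of $M_i$. The runs in $M_i$ and $M_i'$ can be coupled until $i$ is played, so $A_i$ has the same probability in both. By (6) and Pinsker's inequality, this probability is at most $\mathbb P_{M_0}(A_i)+\zeta\sqrt{6T}$. Finally, $\sum_i\mathbb P_{M_0}(A_i)\le T+2$. ∎

### F.2 Proof of the lower bound in Theorem 4

**The kink.** Since $\Gamma$ is not concave, its restriction to some segment has an interior point $t_0$ at which the slope increases. After reversing and rescaling the direction $e$ if necessary, there are $\rho\in[-1,1)$ and $c_0>0$ with
$$\Gamma(t_0+te)=\Gamma(t_0)+\chi(t)\quad\text{for }|t|\le c_0,\qquad\text{where }\chi(t)=\max(t,\rho t).$$
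So a $\Gamma$-class can contain any function of the form offset $+\,\chi(u)$, with $u$ affine in the features and $|u|\le c_0$.

Let $\bar\rho=\max(|\rho|,1/2)$. Set $\eta=(1-\bar\rho)/4$ if $\rho>-1$, and $\eta=1/8$ if $\rho=-1$.

**The code.** Form $\ell=\lfloor k/\lceil2/\eta\rceil\rfloor$ disjoint blocks of size $\lceil2/\eta\rceil$ in $[k]$, and form a random set by choosing one element of each block. Two independent such sets share more than $\eta\ell$ elements with probability at most $e^{-\eta^2\ell/2}$. By a union bound, there are sets $\Omega_0,\dots,\Omega_n$ of size $\ell$, with $n+1=\lfloor e^{\eta^2\ell/4}\rfloor$, whose overlaps $o_{ij}=|\Omega_i\cap\Omega_j|/\ell$ are at most $\eta$ for $i\ne j$. Note that $o_{ij}$ is linear in the indicator vector of $\Omega_j$.

**The MDPs.** The actions are $0,\dots,n$. States are labelled by sets $J\subseteq[n]$, and the initial state is $[n]$. For $z\in[k]$, let $J_z=\{i\in[n]:z\in\Omega_i\}$, and let $J_z^c=[n]\setminus J_z$.

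For each $i\in[n]$ we construct $M_i$ and its optimal action values $f_i$ backwards in $h$, maintaining
$$\max_jf_i(J,j)=b_h+\delta_h\mathbf 1\{i\in J\}\quad\text{at step }h,\tag{7}$$
where $b_h$ and $\delta_h$ do not depend on $i$. At step $H$, every action gives a reward in $\{0,1/2\}$ with mean $\frac14+\delta_H\mathbf 1\{i\in J\}$. At earlier steps we specify the transitions and $f_i$. The reward is then defined as $f_i$ minus the expected next value, so the Bellman equation holds by construction. There are two types of step.

*Type A.* Let $\tau=\delta_{h+1}/\bar\rho$. An action $j\notin J$ leads to the state $\emptyset$. For $j\in J$, with probability $|\rho|/\bar\rho$ we draw $z\in\Omega_j$ uniformly and move to $J_z$ if $\rho\ge0$, or to $J_z^c$ if $\rho<0$. With the remaining probability we move to $\emptyset$. Writing $\rho_-=\max(-\rho,0)$, the expected next value for $j\in J$ is $b_{h+1}+\tau(\rho\,o_{ij}+\rho_-)$. Define
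$$f_i(J,j)=b_{h+1}+\tau+\begin{cases}\chi\big(\tau(o_{ij}-\eta)\big),&j\in J,\\ \chi(\tau\eta),&j\notin J.\end{cases}$$
The rewards are then:

- $\tau(1+\eta)$ for $j\notin J$;
- $\tau(1-\rho\eta-\rho_-)$ for $j\in J$ with $j\ne i$;
- $\tau(2-\eta-\rho-\rho_-)$ for $j=i\in J$.

All lie in $[0,2\tau]$. The $\chi$ term equals $\tau(1-\eta)$ if $j=i\in J$. Otherwise it is at most $\tau\eta$, with equality at $j=0$. So (7) holds with $\delta_h=(1-2\eta)\delta_{h+1}/\bar\rho$.

*Type B, used only when $\rho=-1$.* Action $j$ draws $z\in\Omega_j$ uniformly and moves to $J\cap J_z^c$. The expected next value is $b_{h+1}+\delta_{h+1}\mathbf 1\{i\in J\}(1-o_{ij})$. Define
$$f_i(J,j)=b_{h+1}+\delta_{h+1}\mathbf 1\{i\in J\}\big(1-\eta+|o_{ij}-\eta|\big).$$
Here $\chi(t)=|t|$, so this has the required form. The reward is $0$ for $j\ne i$, and it is $2(1-\eta)\delta_{h+1}\mathbf 1\{i\in J\}$ for $j=i$. So (7) holds with $\delta_h=2(1-\eta)\delta_{h+1}$.

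**Amplification.** If $\rho>-1$, use type A at every step $h<H$. Then $\delta_h/\delta_{h+1}=(1+\bar\rho)/(2\bar\rho)>1$, and each layer needs at most $k+1$ states.

If $\rho=-1$, use type A at odd steps and type B at even steps. The two ratios are $3/4$ and $7/4$, with product $21/16>1$. Besides $\emptyset$, even layers need only the states $J_z^c$, and odd layers after the first need only the states $J_z^c\cap J_{z'}^c$.

In both cases $\delta_h\le2\delta_1\gamma^{1-h}$ for a constant $\gamma>1$. Take $\delta_1$ to be a small constant depending on $\Gamma$. Then all arguments of $\chi$ lie in $[-c_0,c_0]$, we have $\delta_H\le1/8$, and the rewards before step $H$ sum to at most $1/2$.

So each $M_i$ is a valid MDP with $Q_\star=f_i$, and the transitions do not depend on $i$. The functions $f_1,\dots,f_n$ form a $\Gamma$-class of dimension $k+2$. At a type A step the features are $1$, $\mathbf 1\{j\in J\}$, and $\mathbf 1\{j\in J\}$ times the indicator vector of $\Omega_j$. At the other steps they are $1$ and the indicator vector of $\Omega_j$.

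**Conclusion.** Before step $H$, the reward of action $j$ is the same in all $M_i$ with $i\ne j$. Use these common rewards to define $M_0$. At the initial state of $M_i$, every action other than $i$ loses at least $\delta_1$, so a $\delta_1/2$-optimal policy plays $i$ with probability at least $1/2$. At most two actions have this property for a given policy. By Lemma 1, success with probability $2/3$ requires
$$T\ge\min\Big\{\frac n3-2,\ \frac1{54\,\delta_H^2}\Big\}=e^{\Omega(\min(k,H))}.\qquad∎$$

### F.3 Proof of Theorem 3

The idea is that the identity matrix is an average of low-rank matrices. The Bellman errors can therefore have low rank at every state, while on average over unobserved signs they are nonzero only at each candidate's own action.

**The class.** Let $n=4^H$ and $\mathcal A=[n]$. Normalized random sign vectors give unit vectors $u_1,\dots,u_n$ in dimension $k=O(H)$ such that $G_{ja}=\langle u_j,u_a\rangle$ satisfies $|G_{ja}|\le1/12$ for $j\ne a$. Put $\beta_h=2^{-h-2}$, $b_H=1/4$ and $b_h=b_{h+1}+2\beta_{h+1}$.

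There is one initial state, at which every candidate equals $b_1$. For $h\ge2$, a state is a triple
$$x=(y,s,\xi)\in\{1,3\}^n\times\{\pm1\}^n\times\{\pm1\}^n.$$
A candidate chooses an index $j$ separately for each $h\ge2$, and at that step it equals
$$f^h_j(x,a)=b_h+\beta_h\,y_js_js_aG_{ja}.$$
Its greedy action is $j$, with value $b_h+\beta_hy_j$. It is linear in the known features $(1,s_au_a)$, which gives property 4. Also $N=n^{H-1}$.

**The MDPs.** An instance is given by $i\in[n]$ and permutations $\theta_h$ of $\{\pm1\}^n$. A state at step $h$ has hidden signs $\omega=\theta_h(\xi)$. In every transition, $s'$, $\xi'$ and the coordinates of $y'$ are drawn independently, with $s'$ and $\xi'$ uniform.

- At step $1$, the reward is $0$ and $y'$ is uniform.
- At a step $1<h<H$, action $i$ gives reward $\beta_hy_i$ and a uniform $y'$. An action $a\ne i$ gives reward $0$ and
$$\mathbb Ey_j'=2+2y_j\big(s_js_a-\mathbf 1\{j\ne i\}\,\omega_j\omega_a\big)G_{ja}.\tag{8}$$
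This equals $2$ for $j=a$, and it lies in $[1,3]$ for $j\ne a$.
- At step $H$, the reward lies in $\{0,1/2\}$ and has mean $f^H_i(x,a)$.

The total reward is at most $7/8$. For $1<h<H$,
$$\mathcal Tf^{h+1}_j(x,a)=\begin{cases}b_h+\beta_hy_j\big(s_js_a-\mathbf 1\{j\ne i\}\,\omega_j\omega_a\big)G_{ja},&a\ne i,\\ b_h+\beta_hy_i,&a=i.\end{cases}\tag{9}$$

**Properties 1–3.** All Bellman errors vanish at step $1$. Taking $j=i$ in (9) gives $\mathcal Tf_i^{h+1}=f_i^h$, so $Q_\star\in\mathcal F$.

By (9), for $1<h<H$ the Bellman errors are linear in the features given by $(s_au_a,\omega_au_a,0)$ for $a\ne i$ and $(0,0,1)$ for $a=i$. The weights have norm at most $9\beta_h\le1$. At step $H$ the errors are linear in $s_au_a$.

Greedy policies play fixed action sequences. Under such a sequence, $s$ and $\omega$ are uniform and independent of $y$, so (8) gives $\mathbb Ey_j=2$ at every step. A candidate with index $j$ at step $h\ge2$ therefore predicts $b_h+2\beta_h$ on average. Its backup at action $j$ has mean $b_h+2\beta_h\mathbf 1\{j=i\}$. Its average Bellman error is thus $2\beta_h\mathbf 1\{j\ne i\}$, whichever greedy policy is used to roll in.

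**Hardness.** Draw the $\theta_h$ uniformly and independently. Let $M_i$ be the MDP in which $\omega$ is instead drawn afresh at every step, independently of the state.

Compare the pairs $(\xi,\omega)$ that occur at a given step during $2^H$ episodes. In both processes, with probability at least $1-4^H2^{-n}$, the values of $\xi$ are distinct and so are those of $\omega$. Conditioned on this event, the two sequences have the same law. So the two transcripts are within total variation distance $H4^H2^{-n}$.

In $M_i$, consider an action $a\ne i$ at a step $1<h<H$, and condition on $\omega_a$. The other signs are independent and uniform. Hence the $y_j'$ are independent, with mean $2$ for $j=a$ and $2+2y_js_js_aG_{ja}$ for $j\ne a$. This law does not depend on $i$. Let $M_0$ have the same first step, use this law with zero reward for every action at these steps, and have final mean reward $1/4$. Lemma 1 then applies with $T=H2^H$ and $\zeta=2^{-H}$.

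The state $x^2$ is uniform in every instance, and there each action $a\ne i$ loses at least $\frac{11}{12}\beta_2>1/20$. So a $1/40$-optimal policy plays $i$ at step $2$ with probability at least $1/2$. Naming the at most two actions with this property, we find that the average success probability is at most
$$\frac{H2^H+2}{4^H}+\sqrt{6H}\,2^{-H/2}+H4^H2^{-4^H}.$$
This tends to $0$ as $H\to\infty$. ∎
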